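\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ct}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title[Sharp Bounds for the Investment Boundary]{On Sharp Bounds for the Investment Boundary with Independent Geometric Brownian Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a company that can pay a constant sunk cost for a plant making two products, whose prices are geometric Brownian motions. The optimal investment boundary is known to be a convex curve joining the thresholds $x^*$ and $y^*$ of the two one-product benchmark problems. For independent or positively correlated prices, we find in closed form the lower and upper envelopes of all the boundaries that share given benchmark value functions. As a consequence, investing is never optimal while $x/x^*+y/y^*\le 1-1/e$. This constant is best possible, and the statement fails for every negative correlation. For $d$ products, either independent or arbitrarily correlated, the best constant is $1/(\log d+\log\log d+1+o(1))$ as $d\to\infty$.
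\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much of a multi-product investment decision is determined by the corresponding one-product decisions. A company may pay a sunk cost $I$ at a time of its choice, and then sells quantities $Q_1,Q_2$ of two products forever. The prices $X,Y$ are geometric Brownian motions whose drifts $\alpha_1,\alpha_2$ are smaller than the discount rate $r>0$. The company therefore faces the optimal stopping problem
\begin{equation}\label{intro}
V(x,y)=\sup_\tau \E\Big[e^{-r\tau}\Big(\frac{Q_1X_\tau}{r-\alpha_1}+\frac{Q_2Y_\tau}{r-\alpha_2}-I\Big)\Big].
\end{equation}
If one price is zero, \eqref{intro} is the classical problem of McDonald and Siegel \cite{MS} (see also Dixit and Pindyck \cite{DP}). The two \emph{benchmark problems} obtained in this way have explicit thresholds $x^*$ and $y^*$. Below these thresholds, their value functions are multiples of $x^p$ and $y^q$, for some $p,q>1$.

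Much less is explicit when both prices are positive. For the related problem with several cost factors, Olsen and Stensland \cite{OS} and Hu and \O ksendal \cite{HO} studied the hyperplane through the one-dimensional thresholds. It gives a sufficient condition for investing, but Christensen and Irle \cite{CI} and Nishide and Rogers \cite{NR} showed that it is the optimal boundary only in degenerate cases. The latter work also provides a subset and a superset of the stopping region for the exchange of two baskets. A heuristic closed-form rule was proposed by Gahungu and Smeers \cite{GS}, and an integral equation for the problem with several costs was derived by Christensen and Salminen \cite{CS}.

The works closest to ours are Compernolle et al.\ \cite{Co} and Dammann and Ferrari \cite{DF}. They show that investment in \eqref{intro} is optimal when $y\ge b(x)$, for a convex curve $b$ joining $(0,y^*)$ to $(x^*,0)$. For independent prices, \cite{DF} characterizes $b$ by a nonlinear integral equation. Convexity places $b$ below the chord $x/x^*+y/y^*=1$. The lower bounds in \cite[Section 5]{DF} are the line of zero net present value and the line $Q_1x+Q_2y=rI$. In units of $x^*$ and $y^*$, these two lines can both be arbitrarily close to the origin. They thus leave open whether investing can be optimal when each price is a tiny fraction of its own threshold.

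We settle this question and determine how far the two bounds can be improved. For $z\in[0,1]$ let
\[
w_p(z)=1-\frac{p}{p-1}z+\frac{z^p}{p-1}.
\]
Our main contributions are the following.

\emph{(i) The exact range of the boundary.} If the correlation $\rho$ of the driving Brownian motions is nonnegative, then
\begin{equation}\label{introbound}
\min\Big\{w_p\Big(\frac{x}{x^*}\Big),\,w_q^{-1}\Big(\frac{x}{x^*}\Big)\Big\}\le \frac{b(x)}{y^*}\le 1-\frac{x}{x^*},\qquad 0<x<x^*.
\end{equation}
For each $x$, every value strictly between the two bounds occurs in a model with the same benchmark value functions and the same $r$ and $\rho$ (Theorem \ref{thm:range}).

\emph{(ii) A sharp universal constant.} If $\rho\ge0$, then
\[
1-\frac1e<\frac{x}{x^*}+\frac{b(x)}{y^*}\le1,\qquad 0\le x\le x^*,
\]
and neither constant can be improved. For each $\rho<0$ the lower bound fails in some model. The independent case of \cite{DF} is therefore exactly the borderline one (Theorem \ref{thm:constant}).

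\emph{(iii) Many products.} For $d$ products, the best constant in place of $1-1/e$ is
\[
\frac{1}{\log d+\log\log d+1+o(1)},\qquad d\to\infty,
\]
both for independent prices and when all correlations are allowed (Theorem \ref{thm:many}). In particular, the hyperplane rule can overstate the investment trigger by an unbounded factor.

We are not aware of earlier sharp outer bounds of this kind. The proof of \eqref{introbound} rests on one explicit function that is a subsolution for all models with the given benchmarks and $\rho\ge0$ at once. Its key property is separate convexity in $(x^p,y^q)$, a device familiar from Burkholder \cite{Bu} and Aumann and Hart \cite{AH}. To show that a point belongs to the stopping region, we construct a superharmonic majorant of the payoff that touches it there. This is a local form of the harmonic function technique of \cite{CI}.

Section \ref{sec:problem} sets up the problem. Section \ref{sec:value} bounds the value function from below and from above. We apply these bounds to two products in Section \ref{sec:boundary} and to many products in Section \ref{sec:many}, and conclude in Section \ref{sec:conclusion}. Three technical proofs are deferred to the Appendices.

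\section{The Investment Problem and Its Benchmarks}\label{sec:problem}

We work with $d\ge1$ products from the start. Let $W^1,\dots,W^d$ be standard Brownian motions with a constant, possibly singular, correlation matrix, and let
\[
dX^i_t=\alpha_iX^i_t\,dt+\sigma_iX^i_t\,dW^i_t,\qquad X^i_0=x_i\ge0 .
\]
Throughout, $r,I,Q_i,\sigma_i>0$ and $\alpha_i<r$. A choice of these data is called a \emph{model}, and a model is \emph{independent} if the $W^i$ are. Let $\LL$ be the generator of $X$, and set
\[
F(x)=\sum_{i=1}^d\frac{Q_ix_i}{r-\alpha_i}-I,\qquad V(x)=\sup_\tau\E\big[e^{-r\tau}F(X_\tau)\big],\qquad U=V-F .
\]
Here $\tau$ runs over the stopping times of the augmented Brownian filtration, and discounted payoffs are zero on $\{\tau=\infty\}$. The function $U\ge0$ is the value of waiting. The stopping and continuation regions are $\St=\{U=0\}$ and $\Ct=\{U>0\}$. By Dynkin's formula,
\begin{equation}\label{running}
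U(x)=\sup_\tau\E\Big[\int_0^\tau e^{-rt}\Big(rI-\sum_iQ_iX^i_t\Big)dt\Big].
\end{equation}

We use three standard facts. The first two follow from \eqref{running} and the linearity of $X$ in $x$. For the third, see Peskir and Shiryaev \cite[Sections 2 and 7]{PS}.
\begin{itemize}
\item[(P1)] $U$ is convex. In each variable, $U$ is nonincreasing and $V$ is nondecreasing, so both are Lipschitz. The set $\St$ is closed, convex, and stable under increasing any coordinate.
\item[(P2)] $\sum_iQ_ix_i\ge rI$ on $\St$.
\item[(P3)] $e^{-rt}V(X_t)$ is a nonnegative supermartingale. In an independent model, $V$ is smooth and $(\LL-r)V=0$ on $\Ct\cap(0,\infty)^d$.
\end{itemize}
Setting $x_i=0$ gives the value function of the model without product $i$, because the supermartingale in (P3) for that model remains one in the larger filtration.

\begin{lemma}\label{lem:comparison}
Let $O\subset(0,\infty)^d$ be open, with closure and boundary taken relative to $(0,\infty)^d$. Let $H$ be $C^2$ near $\overline O$. If $(\LL-r)H\le0$ and $H\ge F$ in $O$, and $H\ge V$ on $\partial O$, then $H\ge V$ in $O$.
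\end{lemma}

\begin{proof}
Let $\eta$ be the exit time from $O$. By (P3) and the assumptions, every $\tau$ satisfies
\[
\E[e^{-r\tau}F(X_\tau)]\le\E\big[e^{-r\tau}F(X_\tau)\one_{\{\tau<\eta\}}+e^{-r\eta}V(X_\eta)\one_{\{\eta\le\tau\}}\big]\le\E\big[e^{-r(\tau\wedge\eta)}H(X_{\tau\wedge\eta})\big].
\]
Since $H\ge-I$, It\^o's formula and Fatou's lemma bound the last term by $H(x)$.
\end{proof}

\subsection*{The Benchmark Problems}
Let $p_i>1$ be the positive root of $\frac12\sigma_i^2p(p-1)+\alpha_ip=r$. If product $i$ is sold alone, the optimal threshold and the value function are (cf.\ \cite[Section 3]{DF})
\begin{equation}\label{threshold}
x_i^*=\frac{p_i(r-\alpha_i)I}{(p_i-1)Q_i}=\frac{(r+\frac12\sigma_i^2p_i)I}{Q_i},\qquad v_i(z)=\frac{I}{p_i-1}\Big(\frac z{x_i^*}\Big)^{p_i}\quad\text{for }z\le x_i^*,
\end{equation}
and $v_i$ equals the payoff for $z\ge x_i^*$. Thus, knowing $v_i$ amounts to knowing $I$, $x_i^*$ and $p_i$. We measure how early investment can occur by
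\[
\kappa=\min_{x\in\St}\ \sum_{i=1}^d\frac{x_i}{x_i^*}.
\]

From now on, \textbf{we choose units such that $I=x_1^*=\dots=x_d^*=1$}. A model is then specified by the correlations and by the free parameters $r>0$, $\sigma_i>0$, $p_i>1$, through
\begin{equation}\label{param}
\alpha_i=\frac r{p_i}-\frac12\sigma_i^2(p_i-1),\qquad Q_i=r+\frac12\sigma_i^2p_i,\qquad F(x)=\sum_i\frac{p_ix_i}{p_i-1}-1 .
\end{equation}
Whenever we vary $\sigma_i$, the coefficients $\alpha_i$ and $Q_i$ vary according to \eqref{param}, so that $F$ and the benchmarks stay fixed. The unit vectors lie in $\St$, and so (P1) gives
\begin{equation}\label{chord}
\Big\{x\in[0,\infty)^d:\ \sum_ix_i\ge1\Big\}\subset\St .
\end{equation}

For $p\ge1$ and $z\in(0,1]$ define
\[
\chi_p(z)=z+\int_z^1\Big(\frac zt\Big)^pdt,\qquad w_p=1-\chi_p,
\]
with $\chi_p(0)=0$ and $\chi_p=1$ on $[1,\infty)$. On $[0,1]$ we have
\begin{equation}\label{w}
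w_p(z)=1-z-\frac{z-z^p}{p-1}\quad(p>1),\qquad w_1(z)=1-z+z\log z,
\end{equation}
in agreement with the Introduction. Each $w_p$ is convex. On $[1,\infty)\times(0,1)$, the map $(p,z)\mapsto w_p(z)$ is smooth, positive and strictly increasing in $p$, and $w_p'<0$. The value of waiting in the $i$-th benchmark problem is $w_{p_i}$. Equivalently,
\begin{equation}\label{split}
F(x)=\sum_iv_i(x_i)+\sum_i\chi_{p_i}(x_i)-1 .
\end{equation}

For $d=2$ we write $(X,Y)$, $(x,y)$ and $(p,q)$ for the prices, their initial values and the exponents. We denote the correlation by $\rho$ and put $b(x)=\min\{y\ge0:(x,y)\in\St\}$.

\section{On the Value Function}\label{sec:value}

\subsection*{A Lower Bound for Two Products}
Let $d=2$. To guess the worst case, imagine that all the uncertainty in $X$ is resolved before $Y$ moves. Investing then forfeits the option $v_2(y)$. The company thus faces the first benchmark problem with the cost $1$ replaced by $w_q(y)$, and invests if $x\ge w_q(y)$. Exchanging the two products leads to the condition $y\ge w_p(x)$. We will prove that, for $\rho\ge0$, one always waits in the region where neither condition holds,
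\[
D=\{(x,y)\in(0,1)^2:\ x<w_q(y),\ y<w_p(x)\}.
\]
Define $G_1,G_2$ on $[0,1)$ by
\[
G_1(x^p)=\frac{w_p(x)^{1-q}-1}{q-1},\qquad G_2(y^q)=\frac{w_q(y)^{1-p}-1}{p-1}.
\]
These functions are not convex. The next lemma, proved in Appendix \ref{app:envelope}, shows that both meet their convex envelopes exactly at the corner of $D$, and with the same slope.

\begin{lemma}\label{lem:envelope}
There is a unique $(x_0,y_0)\in(0,1)^2$ with $x_0=w_q(y_0)$ and $y_0=w_p(x_0)$. Moreover:
\begin{enumerate}
\item[(i)] $w_p(w_q(y))\ge y$ for $y\in[y_0,1)$, and $w_q(w_p(x))\ge x$ for $x\in[x_0,1)$.
\item[(ii)] The constant $\Lambda=(1-x_0-y_0)/(x_0^py_0^q)$ is positive, and the functions
\[
\check G_1(a)=\begin{cases}\Lambda a,&a\le x_0^p,\\ G_1(a),&a\ge x_0^p,\end{cases}\qquad
\check G_2(c)=\begin{cases}\Lambda c,&c\le y_0^q,\\ G_2(c),&c\ge y_0^q,\end{cases}
\]
are well defined, increasing, convex and $C^1$ on $[0,1)$.
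\end{enumerate}
\end{lemma}

For $(x,y)\in(0,1)^2$ set
\[
\underline V(x,y)=\frac{x^p}{p-1}+\frac{y^q}{q-1}+\frac1\Lambda\,\check G_1(x^p)\,\check G_2(y^q).
\]
Both $D$ and $\underline V$ depend on $p$ and $q$ only.

\begin{theorem}\label{thm:lower}
Let $d=2$ and $\rho\ge0$, and let $\tau_D$ be the exit time from $D$. Then
\begin{equation}\label{guarantee}
V(x,y)\ge\E\big[e^{-r\tau_D}F(X_{\tau_D},Y_{\tau_D})\big]\ge\underline V(x,y),\qquad(x,y)\in D,
\end{equation}
and $D\subset\Ct$.
\end{theorem}

\begin{proof}
\emph{Step 1: boundary values.} If $y\ge y_0$ and $0<x\le w_q(y)$, then $x\le x_0$ and $\check G_1(x^p)=\Lambda x^p$. At such points,
\begin{equation}\label{wing}
(\underline V-F)(x,y)=w_q(y)-\frac{px}{p-1}+\frac{x^pw_q(y)^{1-p}}{p-1}=w_q(y)\,w_p\Big(\frac x{w_q(y)}\Big).
\end{equation}
The symmetric identity holds if $x\ge x_0$ and $0<y\le w_p(x)$. The rest of $D$ is the rectangle $(0,x_0)\times(0,y_0)$, which is contained in $D$ since $w_p$ and $w_q$ decrease. In particular, $\underline V$ is bounded on $D$.

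Let $(x,y)\in\partial D$ with $x,y>0$. Then $x\le w_q(y)$ and $y\le w_p(x)$, so $x,y<1$. The point is not in the rectangle, so by symmetry we may assume $y\ge y_0$. If $x<w_q(y)$, Lemma \ref{lem:envelope}(i) would give $w_p(x)>w_p(w_q(y))\ge y$, that is, $(x,y)\in D$. Hence $x=w_q(y)$, and $\underline V(x,y)=F(x,y)$ by \eqref{wing}.

\emph{Step 2: the submartingale property.} The processes $A=X^p$ and $C=Y^q$ satisfy
\[
dA_t=rA_t\,dt+p\sigma_1A_t\,dW^1_t,\qquad dC_t=rC_t\,dt+q\sigma_2C_t\,dW^2_t .
\]
Thus $e^{-rt}A_t$ and $e^{-rt}C_t$ are martingales. By convexity and the It\^o--Tanaka formula, up to time $\tau_D$ we have
\[
d\check G_1(A)=\check G_1'(A)\,dA+dK^1,\qquad d\check G_2(C)=\check G_2'(C)\,dC+dK^2,
\]
with $K^1,K^2$ continuous and nondecreasing. The finite variation part of $e^{-rt}\check G_1(A_t)\check G_2(C_t)$ therefore has differential $e^{-rt}$ times
\[
\check G_2\,dK^1+\check G_1\,dK^2+\rho\,pq\,\sigma_1\sigma_2\,AC\,\check G_1'\check G_2'\,dt+r\big[(A\check G_1'-\check G_1)\check G_2+C\check G_1\check G_2'\big]dt .
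\]
Every term is nonnegative, since $\rho\ge0$ and since convexity and $\check G_1(0)=0$ give $a\check G_1'(a)\ge\check G_1(a)$. So $e^{-rt}\underline V(X_t,Y_t)$, stopped at $\tau_D$, is a bounded submartingale. It tends to zero on $\{\tau_D=\infty\}$. The prices never reach the axes, so Step 1 yields \eqref{guarantee}.

\emph{Step 3: the continuation region.} By \eqref{guarantee}, \eqref{wing} and symmetry, $U>0$ on $D$ outside the rectangle. Inside the rectangle, $U(x,y)\ge U(x,y_0)>0$, because $(x,y_0)\in D$.
\end{proof}

\subsection*{An Upper Bound When One Product Is Very Volatile}
We now make the guess above rigorous. It is not enough to find the limit of $U$, since we need points where $U$ is exactly zero. We also need the first-order effect of the correlation.

Take an independent model with $n$ products and state $y$, and denote its functions by $F_0,V_0,U_0$. Add a product with price $x$, exponent $p>1$ and volatility $\sigma$, whose Brownian motion has correlation $\rho_j$ with $W^j$. Let $U(x,y)$ be the value of waiting in the enlarged model. Where $y\in(0,\infty)^n$ and $U_0(y)>0$, put
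\[
\Gamma(y)=2(p-1)\sum_{j=1}^n\rho_j\sigma_j\,y_j\,\partial_{y_j}\log U_0(y).
\]
The following result is proved in Appendix \ref{app:fast}.

\begin{proposition}\label{prop:fast}
Let $\bar y\in(0,\infty)^n$ satisfy $k:=U_0(\bar y)>0$, and let $\gamma<\Gamma(\bar y)$. For all sufficiently large $\sigma$,
\begin{equation}\label{fast}
U(x,\bar y)\le k\,w_P\Big(\frac{\theta x}{k}\Big)\quad\text{for all }x\ge0,
\end{equation}
where
\[
P=p+\frac\gamma\sigma,\qquad\theta=1+\frac{\gamma}{p(p-1)\sigma}+O(\sigma^{-2}).
\]
In particular, $(k/\theta,\bar y)\in\St$.
\end{proposition}

\section{On the Range of the Optimal Boundary}\label{sec:boundary}

In this section $d=2$. The region $D$ is the part of $(0,1)^2$ lying strictly below the curve
\[
\underline b(x)=\min\{w_p(x),\,w_q^{-1}(x)\},\qquad 0<x<1 .
\]

\begin{lemma}\label{lem:continuity}
For fixed $p,q,r,\rho$ and $x\in(0,1)$, the number $b(x)$ is a continuous function of $(\sigma_1,\sigma_2)\in(0,\infty)^2$.
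\end{lemma}

\begin{proof}
By \eqref{running} and dominated convergence, $U$ depends continuously on the volatilities, locally uniformly in the state. Since $b(x)>y$ means $U(x,y)>0$, we obtain lower semicontinuity.

Now suppose that $y>b(x)$ for some pair of volatilities. The convex function $b$ is continuous at $x$, so a closed disc $K\subset(0,\infty)^2$ centred at $z=(x,y)$ lies in the interior of $\St$. By (P2), $(\LL-r)F<0$ on $K$. For small $\varepsilon>0$, the function $H=F+\varepsilon|\cdot-z|^2$ therefore satisfies $(\LL-r)H<0$ on $K$ and $H>V$ on $\partial K$. Both inequalities persist for nearby volatilities. For these, Lemma \ref{lem:comparison} gives $V(z)\le F(z)$, that is, $b(x)\le y$.
\end{proof}

\begin{theorem}\label{thm:range}
Fix $p,q>1$, $r>0$ and $x\in(0,1)$.
\begin{enumerate}
\item[(i)] For each $\rho\in[0,1]$,
\[
\inf_{\sigma_1,\sigma_2>0}b(x)=\underline b(x),\qquad\sup_{\sigma_1,\sigma_2>0}b(x)=1-x,
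\]
and every value strictly in between is attained.
\item[(ii)] For each $\rho\in[-1,0)$, we have $\inf_{\sigma_1,\sigma_2>0}b(x)<\underline b(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Theorem \ref{thm:lower} and \eqref{chord} give $\underline b(x)\le b(x)\le1-x$. By (P2) and \eqref{param},
\[
b(x)\ge\frac{r-Q_1x}{Q_2}\longrightarrow1-x\qquad\text{as }\sigma_1,\sigma_2\downarrow0 .
\]
Next let $\underline b(x)<y<1$, so that $x>w_q(y)$ or $y>w_p(x)$. In the first case, apply Proposition \ref{prop:fast} with $n=1$, $U_0=w_q$, $\bar y=y$ and any admissible $\gamma$. As $\theta\to1$, we get $(x,y)\in\St$ for $\sigma_2=1$ and large $\sigma_1$. The second case is symmetric. Hence the infimum is $\underline b(x)$. The intermediate values are attained by Lemma \ref{lem:continuity}.

(ii) Let $y=\underline b(x)$. Since $\rho<0$ and $w_p',w_q'<0$, the function $\Gamma$ is positive whichever product is made volatile. We can thus take $\gamma>0$, and then $\theta>1$ for large volatility. If $y=w_p(x)$, we obtain a model with $(x,y/\theta)\in\St$, so $b(x)<y$. Otherwise $x=w_q(y)$, and we obtain a model with $(x/\theta,y)\in\St$. The segment from this point to $(1,0)$ lies in $\St$, and again $b(x)<y$.
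\end{proof}

\begin{theorem}\label{thm:constant}
Let $d=2$.
\begin{enumerate}
\item[(i)] Fix $\rho\in[0,1]$, $r>0$ and $p,q>1$, and let $m=\min\{p,q\}$. Then
\[
\inf_{\sigma_1,\sigma_2>0}\kappa=1-m^{-m/(m-1)}>1-\frac1e .
\]
The infimum of $\kappa$ over all models with correlation $\rho$ equals $1-1/e$.
\item[(ii)] For each $\rho\in[-1,0)$ there is a model with correlation $\rho$ and $\kappa<1-1/e$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:range}(i), the infimum is the smallest value of $x+y$ on the two curves $x=w_q(y)$ and $y=w_p(x)$. By \eqref{w}, the minimum of $y+w_q(y)$ is attained at $y=q^{-1/(q-1)}$ and equals $1-q^{-q/(q-1)}$. This expression is strictly increasing in $q$ and tends to $1-1/e$ as $q\downarrow1$.

(ii) For $q\in(1,2]$, consider the one-product model with volatility $1$, drift $0$ and $r=q(q-1)/2$. Its exponent is $q$. Apply Proposition \ref{prop:fast} to it with $p=2$ and $\bar y=1/e$. The map $(q,y)\mapsto\log w_q(y)$ is smooth on $[1,2]\times(0,1)$, with a negative $y$-derivative. On a fixed compact neighbourhood of $\bar y$, its derivatives are therefore bounded, and $\Gamma\ge2\gamma$ for some $\gamma>0$, uniformly in $q$. By Remark \ref{rem:uniform}, a single $\sigma$ and a single $\theta>1$ serve for all $q\in(1,2]$. Consequently
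\[
\limsup_{q\downarrow1}\kappa\le\frac{w_1(1/e)}{\theta}+\frac1e=\frac{1-2/e}{\theta}+\frac1e<1-\frac1e.\qedhere
\]
\end{proof}

\begin{remark}
By \eqref{wing} and \eqref{fast}, the bound on the value is also sharp outside the rectangle: for $\rho\ge0$ we have $\inf_{\sigma_1,\sigma_2}V=\underline V$ on $D\setminus\big((0,x_0)\times(0,y_0)\big)$.
\end{remark}

\begin{remark}
For $p=q=2$ we find $\underline b(x)=\min\{(1-x)^2,\,1-\sqrt x\}$ and $x_0=y_0=(3-\sqrt5)/2$, and the constant in Theorem \ref{thm:constant}(i) is $3/4$. On $[x_0,1)$, this envelope is the parabola that serves as the initial guess in the numerical scheme of \cite[Section 6]{DF}.
\end{remark}

\section{The Case of Many Products}\label{sec:many}

Let $\kappa_d$ be the infimum of $\kappa$ over all $d$-product models, and let $\kappa_d^{\rm ind}$ be the infimum over the independent ones. Let $s_d\in(0,1]$ be the unique solution of
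\[
d\,\chi_1(s/d)=s\big(1+\log(d/s)\big)=1 .
\]
The number $K=1/s_d$ solves $K=1+\log d+\log K$. Hence $K=\log d+O(\log\log d)$, and substituting this back gives
\begin{equation}\label{sd}
\frac1{s_d}=\log d+\log\log d+1+O\Big(\frac{\log\log d}{\log d}\Big).
\end{equation}
We begin with a necessary condition for investing. It involves the function $\chi_1(z)=z-z\log z$, which also governs the prophet inequality of Hill and Kertz \cite{HK}.

\begin{proposition}\label{prop:entropy}
In every model, each $x\in\St$ satisfies $\sum_i\chi_1(x_i)\ge\sum_i\chi_{p_i}(x_i)\ge1$. In particular, $\kappa_d\ge s_d$.
\end{proposition}

\begin{proof}
We may assume $x\in[0,1)^d$. Let $\tau$ be the first time at which some price reaches $1$. On $\{\tau<\infty\}$ we have $\sum_i\chi_{p_i}(X^i_\tau)\ge1$, and so $F(X_\tau)\ge\sum_iv_i(X^i_\tau)$ by \eqref{split}. Each process $e^{-rt}v_i(X^i_t)$, stopped at $\tau$, is a bounded martingale that tends to zero on $\{\tau=\infty\}$. Thus $V(x)\ge\sum_iv_i(x_i)$, or equivalently $U(x)\ge1-\sum_i\chi_{p_i}(x_i)$. This proves the first claim. Since $\chi_1$ is concave, $s=\sum_ix_i$ then satisfies $d\chi_1(s/d)\ge1$, and so $s\ge s_d$.
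\end{proof}

This argument uses a crude investment rule and ignores the correlations. We show that it is nevertheless sharp to three terms. The construction has two stages. First, a large group of identical products makes the value of waiting very small at the point singled out by Proposition \ref{prop:entropy}. This is the content of the next lemma, proved in Appendix \ref{app:iid}. A much smaller group of increasingly volatile products then reduces that value to zero.

\begin{lemma}\label{lem:iid}
For all large $n$ there is an independent $n$-product model in which
\[
U(s_n/n,\dots,s_n/n)<(\log n)^{-5/4}.
\]
Its drifts are zero, and its exponents can be taken arbitrarily close to $1$.
\end{lemma}

\begin{theorem}\label{thm:many}
We have $s_d\le\kappa_d\le\kappa_d^{\rm ind}$ for every $d$. As $d\to\infty$, both $1/\kappa_d$ and $1/\kappa_d^{\rm ind}$ equal
\[
\log d+\log\log d+1+O\big((\log d)^{-1/4}\big).
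\]
\end{theorem}

\begin{proof}
In view of Proposition \ref{prop:entropy} and \eqref{sd}, it remains to bound $\kappa_d^{\rm ind}$ from above.

\emph{Step 1: adding one product.} Suppose that an independent model satisfies $U_0(\bar y)<u$ at a point $\bar y$ with positive coordinates, and let $g\in(0,1]$. We claim that an independent product can be added in such a way that
\begin{equation}\label{add}
U(gu,\bar y)<u\,w_1(g)\quad\text{if }g<1,\qquad U(u,\bar y)=0\quad\text{if }g=1 .
\end{equation}
Put $k=U_0(\bar y)$. If $k=0$, the claim follows from (P1). Otherwise, apply Proposition \ref{prop:fast} with all $\rho_j=0$ and $\gamma=-1$. For large $\sigma$ we have $\theta u\ge k$, and therefore $U(gu,\bar y)\le k\,w_P(g)$. This is zero if $g=1$. If $g<1$, it is smaller than $u\,w_1(g)$ once we take $p$ close to $1$ and then $\sigma$ large.

\emph{Step 2: the construction.} Let $m=\lfloor\sqrt d\rfloor$, $n=d-m-1$ and $\varepsilon=(\log n)^{-5/4}$. Start from the model and the point of Lemma \ref{lem:iid}. Apply \eqref{add} with $g=1/m$ and $u=\varepsilon\,w_1(1/m)^j$, successively for $j=0,\dots,m-1$. Then apply it once more, with $g=1$ and $u=\varepsilon\,w_1(1/m)^m$. The result is an independent $d$-product model together with a point of its stopping region. The added coordinates of this point sum to at most
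\[
\frac{\varepsilon}{m\chi_1(1/m)}+\varepsilon e^{-m\chi_1(1/m)}=\frac{\varepsilon}{1+\log m}+\frac{\varepsilon}{em}=O\big((\log d)^{-9/4}\big).
\]
Hence $\kappa_d^{\rm ind}\le s_n+O((\log d)^{-9/4})$. Since $s_n\sim1/\log d$, this gives
\[
\frac1{\kappa_d^{\rm ind}}\ge\frac1{s_n}-O\big((\log d)^{-1/4}\big).
\]
The theorem follows from \eqref{sd}, because $\log n=\log d+O(d^{-1/2})$.
\end{proof}

\begin{remark}
By \eqref{param}, the volatile products in our examples have negative drifts. This is not essential: the constant $1-1/e$ and the asymptotics of Theorem \ref{thm:many} remain sharp among models with zero drifts. Indeed, the examples can be chosen with all $\alpha_i\le0$ and all $p_i\le1+\delta$, for any $\delta>0$. (For $d=2$, take $\sigma_2=1$, $r=q(q-1)/2$ and $\sigma_1$ large.) Now raise all drifts to zero, keeping $r,I,Q_i,\sigma_i$ fixed. By \eqref{running}, the stopping region can only grow. By \eqref{threshold}, the new thresholds are at least $(r+\frac12\sigma_i^2)/Q_i\ge1/p_i$. So $\kappa$ grows by a factor of at most $1+\delta$.
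\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

For two independent or positively correlated geometric Brownian prices, we determined the envelopes of the optimal boundaries that are compatible with given benchmarks. A company that knows only the benchmarks should wait below $\underline b$ and invest above the chord. Strictly between the two curves, either decision can be the right one. With many independent products the hyperplane through the thresholds becomes a poor guide, and we found the asymptotic size of its worst-case error.

Our bounds are sharp over classes of models. For one fully specified model, other bounds such as (P2) may be better on part of the curve. We have not determined the exact constant for a given negative correlation, nor the exact value of $\kappa_d^{\rm ind}$ for any $d\ge3$.

\appendix

\section{Proof of Lemma \ref{lem:envelope}}\label{app:envelope}

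Write $w=w_q(y)$ and $c=y^q$ for $y\in(0,1)$. Then $|w'|=\frac q{q-1}(1-y^{q-1})$ and $yw''=qy^{q-1}$. Differentiation gives
\[
G_2'(c)=\frac{y^{1-q}-1}{q-1}\,w^{-p}>0,\qquad
\frac{d}{dy}\log G_2'(y^q)=-\frac{q}{y|w'|}+\frac{p|w'|}{w}=\frac{\varphi(y)}{y|w'|w},
\]
where $\varphi(y)=py\,w'(y)^2-q\,w(y)$. We have $\varphi(0)=-q$, $\varphi(1)=0$ and
\[
\varphi'(y)=|w'|\,\big(p|w'|-2pq\,y^{q-1}+q\big).
\]
The last factor decreases strictly from a positive value to $q(1-2p)<0$. So $\varphi$ first increases strictly, and then decreases strictly to $0$. It therefore changes sign exactly once in $(0,1)$. In other words, there is $c_1\in(0,1)$ such that $G_2''<0$ on $(0,c_1)$ and $G_2''>0$ on $(c_1,1)$.

Using \eqref{w} for both exponents, we obtain the identity
\begin{equation}\label{tangent}
\Delta(c):=cG_2'(c)-G_2(c)=w^{-p}\Big(1-y-w-\frac{w-w^p}{p-1}\Big)=\frac{w_p(w_q(y))-y}{w_q(y)^p}.
\end{equation}
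It shows that $\Delta(0+)=0$. It also shows that $\Delta>0$ near $1$, since $w_p(w_q(y))=1-O((1-y)^2)$. As $\Delta'(c)=cG_2''(c)$, the function $\Delta$ has exactly one zero $c_0=y_0^q$ in $(0,1)$. Moreover, $c_0>c_1$ and $\Delta>0$ on $(c_0,1)$. With $x_0=w_q(y_0)$, identity \eqref{tangent} now gives the existence and uniqueness of $(x_0,y_0)$, and the first inequality in (i).

Since $\Delta(c_0)=0$, the tangent to $G_2$ at $c_0$ passes through the origin. Its slope is
\[
G_2'(c_0)=\frac{G_2(c_0)}{c_0}=\frac{x_0-x_0^p}{(p-1)x_0^py_0^q}=\frac{1-x_0-w_p(x_0)}{x_0^py_0^q}=\Lambda .
\]
Thus $\Lambda>0$, and $\check G_2$ is increasing and $C^1$. It is convex because $c_0>c_1$. Exchanging the two products interchanges $x_0$ and $y_0$, by uniqueness, and leaves $\Lambda$ unchanged. This gives the remaining statements. \qed

\section{Proof of Proposition \ref{prop:fast}}\label{app:fast}

Choose $\lambda>0$ such that $U_0>0$ and $\Gamma>\gamma$ on the compact box
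\[
K=\{y:\ |\log(y_j/\bar y_j)|\le\lambda\text{ for all }j\}.
\]
By (P3), $U_0$ is smooth near $K$. Set
\[
\pi(y)=\sum_{j=1}^n\frac{\cosh\big(\sqrt\sigma\,\log(y_j/\bar y_j)\big)}{\cosh(\lambda\sqrt\sigma)},\qquad
\pi_0=\pi(\bar y)=\frac n{\cosh(\lambda\sqrt\sigma)},\qquad
\theta=(1-\pi_0)\frac{p(P-1)}{P(p-1)} .
\]
Then $\pi\ge\pi_0$ on $K$, $\pi\ge1$ on $\partial K$, and $\theta$ has the stated expansion. We take $\sigma$ so large that $P>1$ and $\theta>0$. We will apply Lemma \ref{lem:comparison} on $O=(0,\infty)\times\operatorname{int}K$ to
\[
H(x,y)=V_0(y)+\frac p{p-1}\,x\,\pi(y)+\frac{\theta^P}{P-1}\,x^P\,U_0(y)^{1-P}.
\]

\emph{Boundary values.} For $y\in\partial K$, (P1) gives $V(x,y)\le V_0(y)+\frac p{p-1}x\le H(x,y)$.

\emph{Majorization.} Put $z=\theta x/U_0(y)$. Since $F(x,y)=F_0(y)+\frac p{p-1}x$, the choice of $\theta$ gives
\begin{equation}\label{touch}
H-F=U_0(y)\Big(1-\frac{Pz}{P-1}+\frac{z^P}{P-1}\Big)+\frac p{p-1}\,x\,(\pi(y)-\pi_0).
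\end{equation}
The first bracket is convex in $z\ge0$, with minimum $0$ at $z=1$. Hence $H\ge F$.

\emph{Superharmonicity.} We treat the three terms of $H$ in turn. First, $(\LL-r)V_0=0$ on $K$ by (P3). For the other two, note that by \eqref{param} the drift $\alpha$ of the new product satisfies
\[
\tfrac12\sigma^2\beta(\beta-1)+\alpha\beta-r=(\beta-p)\big(\tfrac12\sigma^2\beta+r/p\big),\qquad\beta\in\mathbb R .
\]
The second term of $H$ is a positive combination of the functions $xy_j^\nu$ with $\nu=\pm\sqrt\sigma$. For these,
\begin{align*}
\frac{(\LL-r)(xy_j^\nu)}{xy_j^\nu}&=(1-p)\big(\tfrac12\sigma^2+r/p\big)+\rho_j\sigma_j\sigma\nu+\tfrac12\sigma_j^2\nu(\nu-1)+\alpha_j\nu\\
&=-\tfrac12(p-1)\sigma^2+O(\sigma^{3/2}).
\end{align*}
For the third term, let $J=x^PU_0^{1-P}$, and let $\LL_0$ be the generator of the $n$-product model. Uniformly on $O$,
\begin{align*}
\frac{(\LL-r)J}{J}&=\frac\gamma\sigma\big(\tfrac12\sigma^2P+r/p\big)-\frac{\sigma P(P-1)}{2(p-1)}\,\Gamma(y)+U_0^{P-1}\LL_0\big(U_0^{1-P}\big)\\
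&=\tfrac12\sigma p\,\big(\gamma-\Gamma(y)\big)+O(1).
\end{align*}
Both ratios are negative for large $\sigma$, so $(\LL-r)H\le0$ in $O$.

Lemma \ref{lem:comparison} now gives $U\le H-F$ in $O$. At $y=\bar y$, identity \eqref{touch} turns this into \eqref{fast} for $0<x\le k/\theta$. In particular $U(k/\theta,\bar y)=0$, and \eqref{fast} follows for the remaining $x$ by (P1). \qed

\begin{remark}\label{rem:uniform}
The number $\theta$ depends only on $n,p,\gamma,\lambda$ and $\sigma$. Given $n,p,\gamma,\lambda$ and $\bar y$, the required size of $\sigma$ depends only on a positive lower bound for $\Gamma-\gamma$ on $K$, and on upper bounds for $r$, $|\alpha_j|$, $\sigma_j$ and $\|\log U_0\|_{C^2(K)}$. This can be read off from the last two displays.
\end{remark}

\section{Proof of Lemma \ref{lem:iid}}\label{app:iid}

Write $L=\log n$, $s=s_n\sim1/L$, $x=s/n$ and $\chi=\chi_1$. Let $X^i_t=x\exp(W^i_t-t/2)$, with independent $W^1,\dots,W^n$. Set $Z_t=\sum_i\chi(X^i_t)$, so that $Z_0=1$. We will show that
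\begin{equation}\label{overshoot}
\mathcal E_n:=\E\Big[\sup_{t\ge0}(Z_t-1)^+\Big]=O\big(L^{-4/3}\log^2L\big).
\end{equation}
This implies the lemma. Indeed, these prices and the rate $r=p(p-1)/2$ form a model with zero drifts and all exponents equal to $p$. The processes $e^{-rt}v_i(X^i_t)$ are nonnegative supermartingales, and $\chi_p\le\chi$. By \eqref{split}, we therefore have $V(x,\dots,x)\le\sum_iv_i(x)+\mathcal E_n$, that is,
\[
U(x,\dots,x)\le1-n\chi_p(x)+\mathcal E_n .
\]
As $p\downarrow1$, the right-hand side tends to $\mathcal E_n$, which is smaller than $L^{-5/4}$ for large $n$.

\emph{Step 1: a hitting time.} Put $a=L^{-4}$ and $\ell=\log(a/x)$, and take $n$ so large that $x<a<e^{-2}$. The definition of $s$ gives $s\ell=1-s(1+4\log L)$, so that $\ell\sim L$. Let
\[
T_i=\inf\{t\ge0:X^i_t=a\},\qquad T=2\ell-\ell^{2/3}.
\]
Let $\widetilde\PP$ be the law of $X^1$ that has density $X^1_t/x$ with respect to the original law, on paths up to time $t$. Under $\widetilde\PP$, the process $\log X^1$ is a Brownian motion with drift $1/2$. Hence $T_1$ has mean $2\ell$ and variance $8\ell$, and Chebyshev's inequality gives
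\begin{equation}\label{early}
\frac ax\,\PP(T_1\le T)=\widetilde\PP(T_1\le T)\le8\ell^{-1/3}.
\end{equation}

\emph{Step 2: the prices before they reach $a$.} On $(0,1)$ we have $\chi'(z)=-\log z$ and $\chi''(z)=-1/z$. By It\^o's formula,
\[
R_t:=\sum_i\chi(X^i_{t\wedge T_i})=1+N_t-\frac12\sum_i\int_0^{t\wedge T_i}X^i_u\,du,
\]
where $N$ is a martingale with $\langle N\rangle_\infty=\sum_i\int_0^{T_i}(X^i_u\log X^i_u)^2du$. As $R\ge0$, we have $\sum_i\E\int_0^{T_i}X^i_u\,du\le2$. The function $z\log^2z$ increases on $(0,e^{-2})$, so $\E\langle N\rangle_\infty\le2a\log^2a$. By Doob's inequality, $N^*=\sup_t|N_t|$ satisfies
\[
\E N^*=O(L^{-2}\log L).
\]
Let $\mu=\E R_T\in[0,1]$. By \eqref{early},
\[
\mu=1-\frac s2\int_0^T\widetilde\PP(T_1>u)\,du\le1-\frac{sT}2\big(1-8\ell^{-1/3}\big)=O(L^{-1/3}).
\]
The summands of $R_T$ are independent and lie in $[0,\chi(a)]$. Thus $\operatorname{Var}R_T\le\chi(a)\mu\le\chi(a)$, and
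\[
\E|R_T-\mu|=O(L^{-2}\log L).
\]

\emph{Step 3: the prices after they reach $a$.} Define
\[
B_i=\one_{\{T_i<\infty\}}\,\chi\Big(\sup_{t\ge0}X^i_t\Big),\qquad B=\sum_iB_i,\qquad B'=\sum_iB_i\one_{\{T_i\le T\}} .
\]
The $B_i$ are independent and take values in $[0,1]$. Started from $a$, a price reaches the level $z>a$ with probability $a/z$. By the strong Markov property, on $\{T_i<\infty\}$,
\[
\E[B_i\mid\mathcal F_{T_i}]=\chi(a)+\int_a^1\chi'(z)\frac az\,dz=aM,\qquad M=1+|\log a|+\tfrac12\log^2a .
\]
Since $\PP(T_i<\infty)=x/a$, and by \eqref{early}, it follows that
\[
\E B=sM=O(L^{-1}\log^2L),\qquad\E B'\le8sM\ell^{-1/3}=O(L^{-4/3}\log^2L).
\]

\emph{Step 4: conclusion.} For $t\le T$ we have $Z_t\le R_t+B'\le1+N^*+B'$. For $t>T$ we have $Z_t\le R_t+B\le R_T+2N^*+B$. Therefore
\[
\sup_{t\ge0}(Z_t-1)^+\le2N^*+B'+|R_T-\mu|+(\mu+B-1)^+ .
\]
For $z_0,\dots,z_n\in[0,1]$, Bonferroni's inequality gives $0\le\prod_i(1-z_i)\le1-\sum_iz_i+\sum_{i<j}z_iz_j$, and so $(\sum_iz_i-1)^+\le\sum_{i<j}z_iz_j$. Applying this to $\mu,B_1,\dots,B_n$ and using independence, we get
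\[
\E(\mu+B-1)^+\le\mu\,\E B+\tfrac12(\E B)^2=O(L^{-4/3}\log^2L).
\]
Together with Steps 2 and 3, this proves \eqref{overshoot}. \qed

\end{document}
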